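\documentclass[11pt]{report}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{chapter}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}

\title{Generating Distributions by Lipschitz Maps:\\ Exact Representation and Latent Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a distribution whose density is merely bounded above and below is a Lipschitz image of a uniform or Gaussian source. The known positive results require some regularity of the density. When the source and the target are cubes of the same dimension $d\ge2$, the obstruction of Burago--Kleiner and McMullen gives a negative answer. We prove that one extra latent variable removes this obstruction. Every such distribution on $[0,1]^d$ is exactly the push-forward of the uniform distribution on $[0,1]^{d+1}$ under a map whose Lipschitz constant is polynomial in $d$ and in the ratio of the density bounds. Likewise, every bounded measurable perturbation of the Gaussian distribution on $\bR^d$ is a Lipschitz image of the Gaussian distribution on $\bR^{d+1}$. This gives a Holley--Stroock perturbation principle for Lipschitz transport, with a constant that depends on the dimension. For densities in $L^q$ that are bounded below, we show that the threshold for the dimension of a uniform source is $d(q-1)/(q-d)$ when $q>d$, and that no dimension suffices when $q\le d$.
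\end{abstract}

\chapter{Introduction}

A generative model samples from a target distribution $\mu$ by applying a map $g$, the generator, to a simple source distribution $\nu$. Much depends on whether $g$ can be taken to be Lipschitz. In the statistical theory of generative adversarial networks, the existence of such a generator is a common assumption on the data \cite{SBD}, and the Lipschitz constant enters the bounds for the sampling error \cite{LWXZ,Mak}. In probability, a Lipschitz map carries the isoperimetric, Poincar\'e and logarithmic Sobolev inequalities from the source to the target.

One of the most basic nonparametric classes consists of the densities that are bounded above and below. The inequalities just listed survive multiplication by such a density, as in the perturbation lemma of Holley and Stroock \cite{HS}, so they do not rule out a Lipschitz generator. Nevertheless, in dimension at least two, the existing constructions need a modulus of continuity or a bound on derivatives of the density. The examples of Burago and Kleiner \cite{BK} and McMullen \cite{McM} show that some such condition is necessary for invertible maps. A generator, however, need not be invertible, and the dimension of its source is at our disposal. This leaves the following problem.

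\begin{quote}
\emph{Is every distribution with a density bounded above and below a Lipschitz image of a uniform or Gaussian source? If so, how many latent variables are needed?}
\end{quote}

To our knowledge, no positive answer was known for any source dimension, finite or infinite. We show that the answer is yes, with a single additional variable.

The starting point is the distribution approximation method in the thesis of Yang \cite[Lemma 5.1]{Yang}; see also \cite{YLW}. There, the source is divided into pieces whose masses are the weights of a discrete target. The generator rests at one atom on most of each piece, and crosses to the next atom on a thin transition region. The transition mass is the only error. It is sent to zero, at the price of a diverging Lipschitz constant. We apply this device on all scales with a fixed Lipschitz constant. The transition mass then stays positive, but we arrange for its image to have a small bounded density. It can thus be counted as part of the target, and no error remains.

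\section{Main contributions}

Our results fall into three groups.

\textbf{(1) Exact generation of bounded densities.} Let $\mu$ have a density on $[0,1]^d$ whose supremum is at most $\kappa$ times its infimum. We prove that $\mu$ is the image of the uniform distribution on $[0,1]^{d+1}$ under a map with Lipschitz constant at most $10^5(d+1)^3\kappa^5$ (Theorem \ref{main}). For $d\ge2$, the latent dimension $d+1$ is the smallest possible (Theorem \ref{lower equal}).

\textbf{(Related works)} In equal dimensions the question is the prescribed Jacobian problem. It has Lipschitz solutions for smooth or H\"older densities \cite{Moser,DM}, and H\"older solutions for bounded densities \cite{RY}. Bi-Lipschitz solutions may fail to exist \cite{BK,McM}. Dymond, Kalu\v{z}a and Kopeck\'a \cite{DKK} extended this to non-injective Lipschitz maps that send the given density to Lebesgue measure. Theorem \ref{lower equal} concerns maps in the opposite direction, but its idea is due to these authors. For sources of larger dimension, Kaufman \cite{Kau} mapped a cube onto a square by means of nested cubes separated by thin gaps, and Badger and Schul \cite{BS} used such packings to construct Lipschitz surjections onto more general spaces. Our nested boxes resemble theirs, but those works do not prescribe the push-forward measure. Folding maps were used as generators in \cite{BT}, and masses are balanced on successive dyadic scales in \cite{RY}.

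\textbf{(2) Bounded perturbations of Lipschitz images.} We show that every bounded perturbation of the standard Gaussian distribution on $\bR^d$ is a Lipschitz image of the standard Gaussian distribution on $\bR^{d+1}$ (Theorem \ref{gauss}). Consequently, the class of Lipschitz images of uniform or Gaussian sources is closed under bounded perturbations. This covers perturbations of strongly log-concave distributions, and densities bounded above and below on compact connected manifolds.

\textbf{(Related works)} Caffarelli \cite{Caf} proved that strongly log-concave distributions are Lipschitz images of the Gaussian. Later results allow a perturbation of the potential that is compactly supported or bounded, with a one-sided bound on its Hessian \cite{CFJ,Nee}, or that is Lipschitz \cite{FMS,BP}, or H\"older \cite{Ste}. Mikulincer and Shenfeld \cite{MS} demonstrated the advantage of a larger source by transporting the Wiener measure, for targets such as log-concave distributions with bounded support. Our perturbation is only assumed to be measurable. On the other hand, several of these results have dimension-free constants, and ours does not.

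\textbf{(3) Latent dimension for unbounded densities.} Let $d\ge2$, and consider the densities in $L^q([0,1]^d)$ that are bounded away from zero. All of them are Lipschitz images of the uniform distribution on $[0,1]^k$ if
\begin{equation}\label{threshold}
\Big(1-\frac1q\Big)\Big(1-\frac1k\Big)>1-\frac1d ,
\end{equation}
and some are not if the reverse strict inequality holds (Theorems \ref{Lq} and \ref{lower Lq}). Thus the required latent dimension tends to infinity as $q$ decreases to $d$.

\textbf{(Related works)} Isoperimetric obstructions to Lipschitz generators were studied in \cite{SDDD}, and Theorem \ref{lower Lq} is of this type. Our construction shows that this obstruction identifies the correct threshold. The series that controls our transition mass is familiar from branched transport with exponent $1-1/k$, where it converges for exponents above $1-1/d$ \cite{Xia}.

Chapter \ref{ch: refine} develops one step of the construction, and Chapter \ref{ch: main} iterates it. Chapter \ref{ch: ext} treats Gaussian sources, manifolds and unbounded densities. The lower bounds are in Chapter \ref{ch: lower}, and Chapter \ref{ch: conclusion} lists what remains open.

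\section{Preliminaries and notations}

We write $I=[0,1]$, $\lambda_d$ for Lebesgue measure on $I^d$, and $\gamma_d$ for the standard Gaussian distribution on $\bR^d$. The volume of a set $E$ is $|E|$. Distances and Lipschitz constants are Euclidean. The push-forward of $\nu$ by $g$ is $g_\#\nu$, and $\mu$ is a \emph{Lipschitz image} of $\nu$ if $\mu=g_\#\nu$ for some Lipschitz $g$. The notation $X\lesssim Y$ means $X\le CY$ for a constant $C$, and $X\asymp Y$ means that this holds in both directions.

\begin{definition}[Ratio of a density]
A density $f$ has \emph{ratio at most} $\kappa$ if $\operatorname{ess\,sup}f\le\kappa\operatorname{ess\,inf}f$. For a probability density with respect to a probability measure, this implies $1/\kappa\le f\le\kappa$.
\end{definition}

\begin{definition}[Cells]
Let $\cQ_0=\{I^d\}$. The family $\cQ_{n+1}$ is obtained by bisecting each $Q\in\cQ_n$ in the coordinate $1+(n\bmod d)$, into a lower half $Q_0$ and an upper half $Q_1$. A cell $Q\in\cQ_n$ has volume $2^{-n}$. The side that is bisected is a longest one, and its length is
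\[
l_n:=2^{-\lfloor n/d\rfloor}\le 2\cdot2^{-n/d}.
\]
\end{definition}

Cells lie in the target space. A \emph{box} is a product of $k$ nondegenerate closed intervals in the source space $I^k$. The shortest side of a box $R$ is $a(R)$, and its \emph{aspect ratio} is the longest side divided by $a(R)$. For a family $\cR$ of boxes, $\nu(\cR)$ denotes the measure of their union.

\chapter{Refinement of Generators}\label{ch: refine}

In this chapter, we turn a generator that gives the correct mass to each cell of $\cQ_n$ into one that does so for $\cQ_{n+1}$. Throughout, we fix $k\ge d$, a slope $K>0$, and probability distributions
\[
\mu=f\lambda_d,\quad f\ge m>0,\qquad\qquad \nu=p\lambda_k,\quad p\le P .
\]
The transition regions at step $n$ have thickness
\[
\delta_n:=2l_n/K\le 4\cdot 2^{-n/d}/K .
\]

\section{Transitions with bounded density}

The generator of \cite[Lemma 5.1]{Yang} rests at points. We cannot do the same. If a Lipschitz map is constant on a box, it sends a surrounding layer of volume of order $r$ into a ball of volume $O(r^d)$, and for $d\ge2$ no bounded density can absorb this. Our generator rests in a cell instead, by folding the source onto it many times.

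For an interval $J=[c,c+l]$, let $\Lambda_J(x):=c+\dist(x-c,2l\bZ)$ be the triangle wave with range $J$. For a cell $Q=J_1\times\dots\times J_d$, define the $K$-Lipschitz map
\[
u_Q(z):=\big(\Lambda_{J_1}(Kz_1),\dots,\Lambda_{J_d}(Kz_d)\big)\in Q,\qquad z\in I^k .
\]
Suppose that $Q\in\cQ_n$ is bisected in the coordinate $i$, and that $J_i=[c,c+l_n]$. For $j\in\{0,1\}$ and $s\in I$, let $\Phi_{j,s}:Q\to Q$ change only the $i$-th coordinate, according to
\begin{equation}\label{fold}
x_i\longmapsto
\begin{cases}
\min\{x_i,\ 2c+(2-s)l_n-x_i\}, & j=0,\\
\max\{x_i,\ 2c+sl_n-x_i\}, & j=1.
\end{cases}
\end{equation}
This is a fold along a moving crease. It is $1$-Lipschitz in $x$ and $l_n$-Lipschitz in $s$. The map $\Phi_{j,0}$ is the identity, and $\Phi_{j,1}$ folds $Q$ onto $Q_j$. Folding a triangle wave at half its height gives the triangle wave of the half interval, so
\begin{equation}\label{child}
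\Phi_{j,1}\circ u_Q=u_{Q_j}.
\end{equation}
For a box $R$, we set
\[
s_R(z):=\min\{1,\dist(z,\partial R)/\delta_n\},\qquad g_{R,j}(z):=\Phi_{j,s_R(z)}(u_Q(z)),\qquad z\in R .
\]
The \emph{core} of $R$ is $\widehat R:=\{z\in R:s_R(z)=1\}$.

\begin{lemma}\label{transition}
Let $Q\in\cQ_n$, $j\in\{0,1\}$, and let $R$ be a box with $a(R)\ge4k\delta_n$.
\begin{enumerate}[label=\textnormal{(\roman*)},parsep=0pt]
\item The map $g_{R,j}:R\to Q$ equals $u_Q$ on $\partial R$ and $u_{Q_j}$ on $\widehat R$. It satisfies $\Lip(g_{R,j})\le3K/2$ and $|g_{R,j}-u_Q|\le l_n$.
\item The image of the transition region satisfies
\[
(g_{R,j})_\#\big(\lambda_k|_{R\setminus\widehat R}\big)\le 18k\,\frac{\delta_n}{a(R)}\,\frac{|R|}{|Q|}\ \lambda_d|_Q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{child}) and $l_n\Lip(s_R)\le K/2$.

For (ii), cover $R\setminus\widehat R$ by the $2k$ slabs of thickness $\delta_n$ along the faces of $R$. Let $S=S_1\times\dots\times S_k$ be one of them. For $r\le d$, the function $z_r\mapsto\Lambda_{J_r}(Kz_r)$ is affine with slope $\pm K$ on consecutive intervals of length $|J_r|/K\le\delta_n/2$. At most $K|S_r|/|J_r|+2$ of these intervals overlap $S_r$. Hence the function pushes Lebesgue measure on $S_r$ to a measure with density at most
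\[
c_r:=\frac{|S_r|}{|J_r|}\Big(1+\frac{\delta_n}{|S_r|}\Big).
\]

Now fix all variables except $z_i$. At each point, the $i$-th component of $g_{R,j}$ equals one of the two functions in (\ref{fold}). The first is the triangle wave. On each of the intervals above, the second is monotone with slope at least $K/2$ in absolute value, because $l_n\Lip(s_R)\le K/2$. So the $i$-th component pushes Lebesgue measure on $S_i$ to a measure with density at most $3c_i$.

For $r\ne i$, the $r$-th component depends only on $z_r$. Integrating first in $z_i$ and then in the other variables, we find that $(g_{R,j})_\#(\lambda_k|_S)$ has density at most
\[
3\prod_{r\le d}c_r\prod_{r>d}|S_r|\le3\,\frac{|S|}{|Q|}\cdot2\Big(1+\frac1{4k}\Big)^{k}\le 9\,\frac{|S|}{|Q|}.
\]
Here we used that one side of $S$ is $\delta_n$ and the others are at least $4k\delta_n$. Since $|S|\le|R|\delta_n/a(R)$, summing over the slabs proves (ii).
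\end{proof}

\section{Exact balance of masses}

\begin{definition}[Stages]
A \emph{stage of order $n$} consists of a map $g_n:I^k\to I^d$ with $\Lip(g_n)\le3K/2$ and finite families $\cR_Q$, $Q\in\cQ_n$, of boxes, all with disjoint interiors, such that:
\begin{enumerate}[label=(\alph*),parsep=0pt]
\item $g_n=u_Q$ on each box of $\cR_Q$;
\item $(g_n)_\#\nu(Q)=\mu(Q)$ for each $Q\in\cQ_n$;
\item if $Z_n$ is the complement in $I^k$ of all the boxes, the \emph{transition measure} $\tau_n:=(g_n)_\#(\nu|_{Z_n})$ satisfies $\tau_n\le\frac m2\lambda_d$.
\end{enumerate}
\end{definition}

We always start from the stage of order $0$ given by $g_0=u_{I^d}$ and the single box $I^k$, for which $\tau_0=0$. By (a) and (c), the measure $(g_n)_\#\nu$ is absolutely continuous, so the boundaries of cells can be ignored.

For $Q\in\cQ_n$, the mass still owed to its half $Q_j$ is $v_j:=(\mu-\tau_n)(Q_j)$. Conditions (a)--(c) give
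\begin{equation}\label{demand}
v_j\ge m2^{-n}/4,\qquad v_0+v_1=\nu(\cR_Q)\le\mu(Q).
\end{equation}
It is not enough to divide $\cR_Q$ into parts of masses $v_0$ and $v_1$, because the new transition regions send mass to both halves. We therefore leave one cut free to move.

\begin{definition}[Sliding divisions]
Cut the boxes of $\cR_Q$ into finitely many boxes. Single out one of them, $R^*$, and distribute the others into two families $\cA_0$ and $\cA_1$. For $t\in[t_-,t_+]$, cut $R^*$ by a hyperplane $\{z_r=t\}$, with $r$ fixed, into a lower box $R_0^t$ and an upper box $R_1^t$. The families $\cR_j^t:=\cA_j\cup\{R_j^t\}$ form a \emph{sliding division} of $\cR_Q$. It is \emph{$\epsilon$-admissible} if, for every $t$,
\begin{equation}\label{adm1}
\min_{R\in\cR_0^t\cup\cR_1^t}a(R)\ge4k\delta_n,\qquad 18kP\,2^n\delta_n\sum_{R\in\cR_0^t\cup\cR_1^t}\frac{|R|}{a(R)}\le\epsilon,
\end{equation}
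and if
\begin{equation}\label{adm2}
\nu(\cR_0^{t_-})\le v_0-\epsilon2^{-n},\qquad \nu(\cR_0^{t_+})\ge v_0+\epsilon2^{-n}.
\end{equation}
\end{definition}

\begin{proposition}[Refinement]\label{refine}
Consider a stage of order $n$ with $\tau_n\le(\frac m2-\epsilon)\lambda_d$, and suppose that every $\cR_Q$ has an $\epsilon$-admissible sliding division. Then there is a stage of order $n+1$ with
\[
\tau_{n+1}\le\tau_n+\epsilon\lambda_d,\qquad |g_{n+1}-g_n|\le l_n,\qquad g_{n+1}=g_n\ \text{ on }\partial I^k .
\]
Its family $\cR_{Q_j}$ consists of the cores of the boxes in $\cR_j^t$, for some $t$ depending on $Q$.
\end{proposition}

\begin{proof}
Fix $Q\in\cQ_n$, and let $\Omega$ be the union of the boxes in $\cR_Q$. Define $g^t:\Omega\to Q$ by $g^t=g_{R,j}$ on each $R\in\cR_j^t$. These definitions agree on the boundaries of the boxes, where they all give $u_Q$.

By Lemma \ref{transition}(ii) and (\ref{adm1}), the part of $\nu$ in the transition regions of these boxes has image at most $\epsilon\lambda_d|_Q$. In particular, its mass is at most $\epsilon2^{-n}$. The cores of $\cR_j^t$ are mapped into $Q_j$, and $(g^t)_\#(\nu|_\Omega)$ is absolutely continuous. Therefore
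\[
F(t):=\nu\{z\in\Omega:g^t(z)\in Q_0\}\qquad\text{satisfies}\qquad |F(t)-\nu(\cR_0^t)|\le\epsilon2^{-n}.
\]
For each $z$, the point $g^t(z)$ depends continuously on $t$. This includes the moment when the cut passes through $z$, since both one-sided limits are then $u_Q(z)$. As $(g^t)_\#(\nu|_\Omega)$ does not charge $\partial Q_0$, dominated convergence shows that $F$ is continuous. By (\ref{adm2}), $F(t_-)\le v_0\le F(t_+)$. We choose $t$ with $F(t)=v_0$. By (\ref{demand}), $Q_1$ then receives the mass $v_1$.

Do this for every $Q$, and set $g_{n+1}=g_n$ on $Z_n$. Each $Q_j$ receives the total mass $\tau_n(Q_j)+v_j=\mu(Q_j)$, which is (b). Condition (a) holds on the cores. The new transition regions that belong to $Q$ are mapped into $Q$, so $\tau_{n+1}\le\tau_n+\epsilon\lambda_d$, which gives (c).

Finally, $g_{n+1}$ is $3K/2$-Lipschitz on each box of the divisions, and it equals $g_n$ outside their interiors. Splitting a segment at the boundaries of these boxes gives $\Lip(g_{n+1})\le3K/2$. The remaining assertions follow from Lemma \ref{transition}(i).
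\end{proof}

The Lipschitz constant does not grow, because a transition region is never modified again and the slope on a core returns to $K$. We record two more facts for the iteration.

\begin{lemma}\label{limit}
If Proposition \ref{refine} can be applied for all $n\ge0$ in succession, then $g_n$ converges uniformly to a map $g$ with $\Lip(g)\le3K/2$, $g_\#\nu=\mu$, and $g=u_{I^d}$ on $\partial I^k$.
\end{lemma}

\begin{proof}
Uniform convergence follows from $\sum_nl_n<\infty$, and it implies $(g_n)_\#\nu\to g_\#\nu$ weakly. Since the diameters of the cells tend to zero, (b) implies $(g_n)_\#\nu\to\mu$ weakly.
\end{proof}

\begin{lemma}\label{aspect}
Suppose that every cut is made across a longest side, and leaves at least the fraction $1/A$ of that side to each piece. Suppose also that, for $j<n$, all boxes in the divisions of order $j$ satisfy $\delta_j/a(R)\le\eta_j$, where $\sum_j\eta_j\le1/4$. Then all boxes in the divisions of order $n$ satisfy
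\[
a(R)\ge|R|^{1/k}/(2A).
\]
\end{lemma}

\begin{proof}
A cut changes an aspect ratio $\rho$ to at most $\max\{\rho,A\}$. Passing to the core at step $j$ multiplies it by at most $(1-2\eta_j)^{-1}$. So the aspect ratios are at most $A\prod_{j<n}(1-2\eta_j)^{-1}\le2A$. The longest side of $R$ is at least $|R|^{1/k}$.
\end{proof}

\chapter{Exact Generation of Bounded Densities}\label{ch: main}

We now prove the main theorem. The source is also allowed to have a rough density, which will be useful in the next chapter.

\begin{theorem}\label{main}
Let $d\ge1$ and $\kappa\ge1$. Let $\nu$ and $\mu$ be probability distributions on $I^{d+1}$ and $I^d$ whose densities have ratio at most $\kappa$. For every
\[
K\ge K_0(d,\kappa):=6\cdot10^4(d+1)^3\kappa^5 ,
\]
there is a map $g:I^{d+1}\to I^d$ such that
\[
g_\#\nu=\mu\qquad\text{and}\qquad\Lip(g)\le3K/2 .
\]
Moreover, $g(z)=(\Lambda_I(Kz_1),\dots,\Lambda_I(Kz_d))$ for $z\in\partial I^{d+1}$.
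\end{theorem}

The extra variable enters through a comparison of scales. A cell of order $n$ has size about $2^{-n/d}$, while a box of the same mass has size about $2^{-n/k}$. Its transition region therefore occupies a fraction of order $2^{-n(1/d-1/k)}/K$ of the box. These fractions are summable exactly when $k>d$.

\begin{proof}
Let $k=d+1$. Let $m$ be the essential infimum of the target density $f$, and $P$ the essential supremum of the source density. Then
\[
m\ge1/\kappa,\qquad f\le\kappa m,\qquad P\le\kappa,\qquad \nu(R)\le P|R|\le\kappa\nu(R)\quad\text{for every box }R.
\]

\textbf{Step 1}: Choice of parameters. Put
\[
\eta_n:=192\kappa^3K^{-1}2^{-n/(dk)},\qquad \epsilon_n:=18k\kappa^2m\,\eta_n .
\]
Since $1-2^{-\theta}\ge\theta/2$ for $\theta\in[0,1]$, the assumption on $K$ gives
\begin{equation}\label{sums}
\sum_{n\ge0}\eta_n\le\frac{384\kappa^3dk}{K}\le\frac1{144k\kappa^2},\qquad \sum_{n\ge0}\epsilon_n\le\frac m8 .
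\end{equation}
We construct stages in which each $\cR_Q$ is a single box and $\tau_n\le(\sum_{j<n}\epsilon_j)\lambda_d$. The boxes in the divisions of order $j$ will satisfy $\delta_j/a(R)\le\eta_j$. Assume that the stage of order $n$ has been constructed.

\textbf{Step 2}: The division. Let $R^*$ be the box of $\cR_Q$, and let $\cA_0=\cA_1=\emptyset$. Cut $R^*$ across a longest side. By (\ref{demand}), we can choose $t_\pm$ such that
\[
\nu(R_0^{t_\pm})=v_0\pm m2^{-n}/8 .
\]
For $t\in[t_-,t_+]$, each of the two pieces $R$ has $\nu(R)\ge m2^{-n}/8$, whereas $\nu(R^*)\le\kappa m2^{-n}$. Hence
\[
\frac{|R|}{|R^*|}\ge\frac1{8\kappa^2},\qquad |R|\ge\frac{2^{-n}}{8\kappa^2}.
\]
Lemma \ref{aspect} applies with $A=8\kappa^2$. Since $k\ge2$, we have $(8\kappa^2)^{1/k}\le3\kappa$, and so $a(R)\ge2^{-n/k}/(48\kappa^3)$. Using $1/d-1/k=1/(dk)$, we obtain $\delta_n/a(R)\le\eta_n$.

\textbf{Step 3}: Admissibility. The first condition in (\ref{adm1}) holds because $\eta_n\le1/(4k)$. The expression in the second condition is at most
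\[
18k\,2^n\eta_n\,P|R^*|\le18k\,2^n\eta_n\,\kappa\,\nu(R^*)\le\epsilon_n .
\]
Condition (\ref{adm2}) holds because $\epsilon_n\le m/8$. By (\ref{sums}), we also have $\tau_n\le(\frac m2-\epsilon_n)\lambda_d$. Proposition \ref{refine} now gives the stage of order $n+1$, and Lemma \ref{limit} finishes the proof.
\end{proof}

\begin{remark}
Each $g_n$ is continuous and piecewise linear, so it is computed by a ReLU network \cite{ABMM}. The distance from $(g_n)_\#\nu$ to $\mu$ is at most $\sqrt d\,l_n$ in every Wasserstein metric. Thus ReLU generators approximate $\mu$ with a Lipschitz constant that does not depend on the accuracy.
\end{remark}

\begin{remark}
For $k=d\ge2$, the same proof works with $\eta_n=192\kappa^3/K$, as long as the partial sums of this series stay below $1/(144k\kappa^2)$. It produces a number of stages proportional to $K$, and hence a Wasserstein error at most $Ce^{-cK}$, where $c,C>0$ depend on $d$ and $\kappa$. Theorem \ref{lower equal} shows that this error cannot always be made zero.
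\end{remark}

\chapter{Extensions}\label{ch: ext}

We extend Theorem \ref{main} in two directions: to Gaussian and other reference distributions, and to densities that are not bounded above.

\section{Perturbations of Gaussian distributions}

In this section, implicit constants depend only on $d$ and $\kappa$.

\begin{theorem}\label{gauss}
Let $\mu=f\gamma_d$ be a probability distribution, where $f$ has ratio at most $\kappa$. Then there is a map $g:\bR^{d+1}\to\bR^d$ with $g_\#\gamma_{d+1}=\mu$ and $\Lip(g)\le C(d,\kappa)$.
\end{theorem}

We first transport $\gamma_d$ to a smoothed version of $\mu$, and then restore the rough density inside small cubes. To join the corrections together, we need them to fix the boundaries of the cubes.

\begin{lemma}\label{boundary}
Let $d\ge2$ and $D=[-1,1]^d$. Let $p$ and $f$ be probability densities on $D$ with ratio at most $\kappa$. Then there is a map $G:D\times I\to D$ with $\Lip(G)\lesssim1$ that pushes $p(x)\,dx\,ds$ to $f(x)\,dx$ and satisfies $G(x,s)=x$ for $x\in\partial D$.
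\end{lemma}

\begin{proof}
Let $K$ be the smallest odd integer with $K\ge K_0(d,2\kappa)$, and let $\theta(y):=2\Lambda_I(K(y+1)/2)-1$. This function fixes $\pm1$ and preserves Lebesgue measure on $[-1,1]$. For $t\in I$, the same is true of
\[
\theta_t(y):=\begin{cases}t\,\theta(y/t),&|y|<t,\\ y,&t\le|y|\le1,\end{cases}
\]
and $\theta_t(y)$ is Lipschitz in $(t,y)$. Let $\Theta_t$ apply $\theta_t$ to every coordinate. It maps $\partial D$ to itself and preserves the surface measure $dS$.

Put $\xi=2^{-d-1}\kappa^{-2}$. On the collar of points $x=(1-\xi t)y$, with $y\in\partial D$ and $t\in I$, define
\[
G(x,s):=\max\{t,1-t\}\,\Theta_t(y).
\]
This Lipschitz map equals $x$ when $t=0$, and $\Theta_1(y)$ when $t=1$. In the coordinates $x=ry$, Lebesgue measure is $r^{d-1}dr\,dS(y)$. On the collar it is therefore at most $\xi\,dt\,dS$. Its image is at most $2\xi\,dr\,dS$ on $\{1/2\le r\le1\}$, and so has density at most $2^d\xi$. Since $p\le\kappa^2\operatorname{ess\,inf}f$, the part of the source in the collar has an image with density at most $\frac12\operatorname{ess\,inf}f$.

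Subtracting this image from $f$ leaves a density with ratio at most $2\kappa$. Its mass is the mass of the source on $(1-\xi)D\times I$. We apply Theorem \ref{main} to these two measures, after normalizing them and rescaling their domains. The resulting map equals $\Theta_1(y)$ at $x=(1-\xi)y$, so it extends $G$ to a Lipschitz map on $D\times I$.
\end{proof}

The next lemma is a triangular rearrangement in polar coordinates, combined with Moser's flow \cite{Moser}.

\begin{lemma}\label{polar}
Let $d\ge2$, and let $h\gamma_d$ be a probability distribution, where $h$ is smooth, $h\asymp1$ and $|\nabla h(x)|\lesssim1+|x|$. Then $h\gamma_d=T_\#\gamma_d$ for a map $T$ with $\Lip(T)\lesssim1$.
\end{lemma}

\begin{proof}
In polar coordinates $x=r\omega$, we have $\gamma_d=\pi(r)\,dr\,d\sigma(\omega)$, where $\sigma$ is the uniform distribution on the sphere and $\pi(r)=c_dr^{d-1}e^{-r^2/2}$. The angular marginal of $h\gamma_d$ has the density
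\[
H(\omega):=\int_0^\infty h(s\omega)\pi(s)\,ds,\qquad H\asymp1,\quad \|H\|_{C^1}\lesssim1 .
\]
Solve $\Delta\psi=1-H$ on the sphere, with $\psi$ of mean zero. By the Schauder estimates, $\|\psi\|_{C^2}\lesssim1$. The time-one map $S$ of the vector field $\nabla\psi/(1-t+tH)$ satisfies $\Lip(S)\lesssim1$, and it pushes $\sigma$ to $H\sigma$ by the continuity equation. Put $T_1(r\omega):=rS(\omega)$. Then $\Lip(T_1)\lesssim1$.

Let $b(s,\omega):=h(s\omega)/H(\omega)$, so that $b\asymp1$ and $|\nabla_\omega b|\lesssim1+s^2$. Define $\rho=\rho(r,\omega)$ by
\begin{equation}\label{radial}
\int_0^\rho b(s,\omega)\pi(s)\,ds=\int_0^r\pi(s)\,ds=:\Pi(r),
\end{equation}
and put $T_2(r\omega):=\rho(r,\omega)\omega$. Then $T:=T_2\circ T_1$ pushes $\gamma_d$ to $h\gamma_d$.

It remains to bound the derivative of $T_2$. Since $b\pi$ has integral one, (\ref{radial}) gives $\Pi(\rho)\asymp\Pi(r)$ and $1-\Pi(\rho)\asymp1-\Pi(r)$. Now $\Pi(r)\asymp r^d$ for $r\le1$, and $1-\Pi(r)\asymp\pi(r)/r$ for $r\ge1$. It follows that $\rho\asymp r$ and $\pi(\rho)\asymp\pi(r)$. Differentiating (\ref{radial}), we get $\partial_r\rho\lesssim1$ and
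\[
b(\rho,\omega)\pi(\rho)\,\nabla_\omega\rho=-\int_0^\rho\nabla_\omega b\ \pi\,ds=\int_\rho^\infty\nabla_\omega b\ \pi\,ds .
\]
The first integral is $O(\rho\pi(\rho))$ for $\rho\le1$, and the second is $O(\rho\pi(\rho))$ for $\rho\ge1$. Thus $\rho+|\nabla_\omega\rho|\lesssim r$, which gives $\Lip(T_2)\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
Let $\varphi$ be the density of $\gamma_d$. If $d=1$, take the increasing rearrangement $g$ of $\gamma_1$ onto $\mu$. The Gaussian tails at $x$ and $g(x)$ are comparable on both sides, so $g'(x)=\varphi(x)/(f\varphi)(g(x))\lesssim1$. From now on, let $d\ge2$.

For $j\in\bZ^d$, divide $j+I^d$ into cubes of side $1/\lceil1+|j|\rceil$. On each of the resulting cubes $E$, the side is comparable to $1/(1+|x|)$, so $\varphi$ has ratio $O(1)$. Let $\chi_E$ be the copy in $E$ of a fixed nonnegative smooth bump function supported in the interior of $I^d$. With $m=\operatorname{ess\,inf}f$, define
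\[
h:=m+\sum_Ec_E\chi_E,\qquad c_E:=\frac{\int_E(f-m)\,d\gamma_d}{\int_E\chi_E\,d\gamma_d}.
\]
We have $0\le c_E\lesssim1$. Hence $h$ satisfies the assumptions of Lemma \ref{polar}, which provides a map $T$.

On every $E$, the densities $h\varphi$ and $f\varphi$ have the same mass and ratio $O(1)$. Lemma \ref{boundary}, rescaled to $E$, gives a map $G_E:E\times I\to E$ that pushes $h\varphi\,dx\,ds$ to $f\varphi\,dx$. Rescaling does not change the Lipschitz constant in $x$, and it decreases the one in $s$. Since $G_E(x,s)=x$ on $\partial E\times I$, these maps join into a map $G$ on $\bR^d\times I$ with $\Lip(G)\lesssim1$. The required generator is $g(x,t):=G(T(x),\Psi(t))$, where $\Psi$ is the standard normal distribution function.
\end{proof}

\section{A perturbation principle}

\begin{corollary}\label{HS}
Let $\nu_k$ denote either $\lambda_k$ or $\gamma_k$. Let $\mu_0=h_\#\nu_k$, where $h$ is a Lipschitz map into a metric space. If $\mu=f\mu_0$ is a probability distribution and $f$ has ratio at most $\kappa$, then $\mu=g_\#\nu_{k+1}$ for a map $g$ with $\Lip(g)\le C(k,\kappa)\Lip(h)$.
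\end{corollary}

\begin{proof}
By Theorem \ref{main} or \ref{gauss}, $(f\circ h)\nu_k=G_\#\nu_{k+1}$ with $\Lip(G)\le C(k,\kappa)$. Take $g=h\circ G$.
\end{proof}

\begin{corollary}
\begin{enumerate}[label=\textnormal{(\roman*)},parsep=0pt]
\item Let $\mu$ have a density proportional to $e^{-V-W}$ on $\bR^d$, where $V(x)-\alpha|x|^2/2$ is convex for some $\alpha>0$, and $W$ is bounded and measurable. Then $\mu$ is a Lipschitz image of $\gamma_{d+1}$.
\item Let $\mu$ have a density of finite ratio on a compact connected smooth Riemannian manifold of dimension $d$. Then $\mu$ is a Lipschitz image of $\lambda_{d+1}$, and hence also of $\gamma_{d+1}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By Caffarelli's theorem \cite{Caf}, the distribution with density proportional to $e^{-V}$ is the image of $\gamma_d$ under an $\alpha^{-1/2}$-Lipschitz map. Apply Corollary \ref{HS}.

(ii) Take a smooth triangulation and a spanning tree of its dual graph. Glue copies of the $d$-simplices along only those facets that correspond to edges of the tree. Each step attaches a simplex along one boundary facet, so the result is a piecewise linear ball. Identifying this ball with $I^d$ gives a Lipschitz map $h$ onto the manifold. It is one-to-one outside a null set, and its Jacobian is bounded above and below. Thus $\mu$ has a density of finite ratio with respect to $h_\#\lambda_d$, and Corollary \ref{HS} applies.
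\end{proof}

\section{Unbounded densities}

\begin{theorem}\label{Lq}
Suppose that $d\ge2$, $q$ and $k$ satisfy \textnormal{(\ref{threshold})}. Let $\mu=f\lambda_d$ be a probability distribution with $f\ge m>0$ and $\|f\|_{L^q}\le B$. Then $\mu=g_\#\lambda_k$ for a map $g$ with $\Lip(g)\le C(d,q,k,m,B)$.
\end{theorem}

The two halves of a cell may now have very different masses, so a single cut could produce a very thin box. We avoid this by allowing polynomially many boxes for each cell.

\begin{proof}
Put $\alpha=1-1/k$ and $\beta=1-1/q$. Then $\alpha\beta>1-1/d$, and in particular $k>d$. By H\"older's inequality, $\mu(Q)\le B2^{-n\beta}$ for $Q\in\cQ_n$. We take $\nu=\lambda_k$ and $P=1$.

\textbf{Step 1}: Choice of parameters. Fix an integer $b\ge3$ with $3b\ge13+2\log_2(b/m)$, and let
\[
N_n:=b(n+1)^2,\qquad w_n:=\frac{m2^{-n}}{4N_n}.
\]
Using $\log_2(n+1)\le n$, we have
\begin{equation}\label{count}
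2\log_2(16/w_n)+1\le13+2\log_2(b/m)+6n\le N_{n+1}-N_n .
\end{equation}
Define
\[
\eta_n:=8\delta_n(16/w_n)^{1/k},\qquad \epsilon_n:=144k\,2^n\delta_nN_{n+1}(B2^{-n\beta})^\alpha .
\]
Up to constants and powers of $n+1$, these are $K^{-1}2^{-n(1/d-1/k)}$ and $K^{-1}2^{-n(\alpha\beta-1+1/d)}$. So we can fix $K$ such that
\[
\sum_n\eta_n\le\frac1{4k},\qquad\sum_nN_n\epsilon_n\le\frac m{32}.
\]
We construct stages in which $\tau_n\le(\sum_{j<n}\epsilon_j)\lambda_d$ and each $\cR_Q$ has at most $N_n$ boxes, all of volume at least $w_n/16$. The boxes in the divisions of order $j$ will again satisfy $\delta_j/a(R)\le\eta_j$. The stage of order $0$ has these properties. Assume that the stage of order $n$ has been constructed.

\textbf{Step 2}: The division. All bisections below are across a longest side. By (\ref{demand}), the largest box of $\cR_Q$ has volume at least $2w_n$. Bisect it, then bisect one of its halves, and so on, until a box $R^*$ with $w_n\le|R^*|<2w_n$ appears. This takes at most $\log_2(1/w_n)$ bisections. Since $v_0,v_1\ge w_n$, the number $v:=v_0-|R^*|/2$ lies strictly between $0$ and the total volume of the other boxes.

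List the other boxes in any order, and put them into $\cA_0$ as long as their total volume does not exceed $v$. If the next box does not fit and its volume exceeds $w_n/8$, replace it in the list by its two halves and continue. If it does not fit and its volume is at most $w_n/8$, stop and put all remaining boxes into $\cA_1$. Each box bisected in this process, after the first, is a half of the previous one. So there are at most $\log_2(16/w_n)$ further bisections. At the end,
\[
v-w_n/8\le\nu(\cA_0)\le v .
\]
Finally, let the sliding cut run over the middle half of a longest side of $R^*$. Then
\[
\nu(\cR_0^{t_-})\le v_0-w_n/4,\qquad \nu(\cR_0^{t_+})\ge v_0+w_n/8 .
\]

\textbf{Step 3}: Admissibility. Condition (\ref{adm2}) holds because $\epsilon_n2^{-n}\le w_n/8$. By (\ref{count}), the division has at most $N_{n+1}$ boxes. Their volumes lie between $w_n/16$ and $B2^{-n\beta}$. Lemma \ref{aspect}, with $A=4$, gives $a(R)\ge|R|^{1/k}/8$. Therefore $\delta_n/a(R)\le\eta_n\le1/(4k)$ and
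\[
18k\,2^n\delta_n\sum_R\frac{|R|}{a(R)}\le144k\,2^n\delta_n\sum_R|R|^\alpha\le\epsilon_n ,
\]
which is (\ref{adm1}). Proposition \ref{refine} gives the stage of order $n+1$. Its boxes satisfy
\[
|\widehat R|\ge(1-2k\eta_n)|R|\ge w_n/32\ge w_{n+1}/16,
\]
so the induction continues. Lemma \ref{limit} finishes the proof.
\end{proof}

\chapter{Lower Bounds on the Latent Dimension}\label{ch: lower}

We give two obstructions. The first is the rigidity of Jacobians, which rules out $k=d$ for bounded densities. The second is isoperimetry, which determines the threshold for unbounded densities.

\section{Lower bounding by rigidity}

The next theorem adapts \cite{BK,DKK}. We include a proof because the direction of the map differs from the one in \cite{DKK}. The standard facts on the area formula and the topological degree that we use can be found in \cite{EG,FG}.

\begin{theorem}\label{lower equal}
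Let $d\ge2$ and $\kappa>1$. There is a probability density $f$ on $I^d$, with ratio at most $\kappa$, such that $f\lambda_d$ is not a Lipschitz image of $\lambda_k$ for any $k\le d$.
\end{theorem}

\begin{proof}
We may assume $\kappa\le2$. It suffices to treat $k=d$, since $\lambda_k$ is a projection of $\lambda_d$ for $k<d$.

\textbf{Step 1}: The density. Consider a segment $[a,a+le_1]\subset(0,1)^d$ with rational endpoints and $l>0$. For an integer $n\ge2$, put $r=l/n$ and
\[
C_j:=a+r(je_1+I^d),\qquad 0\le j<n .
\]
Call a function $F$ \emph{$n$-alternating} along the segment if these cubes lie in $I^d$ and the averages of $F$ over any two consecutive cubes differ by more than $(\kappa-1)/2$.

The space $\{F:1\le F\le\kappa\}$ is complete in the $L^1$ metric. For a given segment and a given $n_0$, the functions that are $n$-alternating for some $n\ge n_0$ form an open subset. This subset is dense: we may redefine $F$ to be alternately $1$ and $\kappa$ on the cubes, whose total volume $lr^{d-1}$ tends to zero. By Baire's theorem, some $F$ is $n$-alternating for infinitely many $n$ along every such segment. Let $f=F/\int F$. Then $1/2\le f\le2$, and the corresponding averages of $f$ differ by more than $c_0:=(\kappa-1)/4$.

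Suppose that $g_\#\lambda_d=f\lambda_d$ and $\Lip(g)\le K$.

\textbf{Step 2}: Local inverses. Call $z\in(0,1)^d$ regular if $g$ is differentiable at $z$ and $\det Dg(z)\ne0$. By the area formula, the other points of $I^d$ have a null image. Since $g_\#\lambda_d$ is absolutely continuous, they form a null set. By the area formula again, almost every $y\in(0,1)^d$ has only regular preimages and satisfies
\begin{equation}\label{area}
f(y)=\sum_{g(z)=y}|\det Dg(z)|^{-1}.
\end{equation}
Call such $y$ good. Each term in (\ref{area}) lies in $[K^{-d},2]$. So a good point has between $1$ and $2K^d$ preimages, and $\|Dg(z)^{-1}\|\le2K^{d-1}$ at each of them.

Choose a good point $y_0$ with the largest number $N$ of preimages. Around these preimages, take small disjoint closed balls $B_i\subset(0,1)^d$ with $y_0\notin g(\partial B_i)$ and $\deg(g,B_i,y_0)=\sigma_i\in\{\pm1\}$. Let $U\subset(0,1)^d$ be an open cube that contains $y_0$ and avoids every $g(\partial B_i)$. The degrees are constant on $U$, so each point of $U$ has a preimage in each $B_i$. By the maximality of $N$, a good point $y\in U$ has exactly one preimage $h_i(y)$ in each $B_i$, and no others. The sign of $\det Dg(h_i(y))$ is then $\sigma_i$. By compactness and uniqueness, $h_i$ is continuous on the good points of $U$, and in particular it is measurable.

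Let $\psi\in C_c^\infty(U;\bR^d)$. Then $\psi\circ g$ vanishes near $\partial B_i$. The Piola identity gives
\[
\dv\big(\adj(Dg)\,\psi\circ g\big)=\big((\dv\psi)\circ g\big)\det Dg
\]
in the sense of distributions. Multiply by $z$, integrate by parts over $B_i$, and change variables on both sides. This gives
\[
\int_Uh_i\,\dv\psi\,dy=-\int_UDg(h_i(y))^{-1}\psi(y)\,dy .
\]
So $h_i$ has the bounded weak derivative $Dg(h_i)^{-1}$, and we may take it to be Lipschitz on $U$. By (\ref{area}),
\begin{equation}\label{jac}
f=\sum_{i=1}^N\sigma_i\det Dh_i\qquad\text{almost everywhere on }U .
\end{equation}

\textbf{Step 3}: A nearly maximal stretch. Let $h=(h_1,\dots,h_N)$ and $L=\operatorname{ess\,sup}_U|\partial_1h|>0$. In this step, implicit constants depend only on $d$ and $h$. Fix a small $\xi\in(0,L)$. There is a rational segment in $U$ with $|h(a+le_1)-h(a)|>(L-\xi)l$.

Take a large $n$ for which $F$ is $n$-alternating along this segment. Then the tube $V=\bigcup_jC_j$ lies in $U$, and the average $v$ of $\partial_1h$ over $V$ satisfies $|v|>L-\xi$. Consequently,
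\[
\int_V|\partial_1h-v|^2\le(L^2-|v|^2)|V|\le2L\xi\,nr^d .
\]
Put $w(y):=h(y+re_1)-h(y)-rv$. By the Cauchy--Schwarz inequality along lines,
\[
\sum_{j\le n-2}\int_{C_j}|w|^2\le r^2\int_V|\partial_1h-v|^2.
\]
Hence $\int_{C_j}|w|^2\le4L\xi r^{d+2}$ for some $j\le n-2$. Since $\Lip(w)\le2\Lip(h)$, this implies $\sup_{C_j}|w|\lesssim\xi^{1/(d+2)}r$.

If $\phi,\phi':C_j\to\bR^d$ are $M$-Lipschitz, then replacing one component at a time and using Stokes' formula gives
\[
\Big|\int_{C_j}(\det D\phi-\det D\phi')\Big|\le C(d)\,M^{d-1}r^{d-1}\sup_{C_j}|\phi-\phi'| .
\]
Write $v=(v_1,\dots,v_N)$ with $v_i\in\bR^d$, and apply this to $h_i(\cdot+re_1)-rv_i$ and $h_i$. By (\ref{jac}), the averages of $f$ over $C_j$ and $C_{j+1}$ differ by $O(\xi^{1/(d+2)})$. For small $\xi$ this is less than $c_0$, a contradiction.
\end{proof}

\section{Lower bounding by isoperimetry}

\begin{theorem}\label{lower Lq}
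Let $d\ge2$ and $1\le q<\infty$. There is a probability density $f\in L^q(I^d)$ with $f\ge1/2$ such that $f\lambda_d$ is not a Lipschitz image of $\lambda_k$ for any $k$ with
\[
\Big(1-\frac1q\Big)\Big(1-\frac1k\Big)<1-\frac1d .
\]
\end{theorem}

\begin{proof}
Let $\alpha=1-1/k$ and $\beta=1-1/q$. Choose disjoint balls $B(x_j,2r_j)\subset I^d$, $j\ge1$, with $r_j\le2^{-j^2}$. Put $B_j=B(x_j,r_j)$, $w_j=2^{-j-1}r_j^{d\beta}$, and
\[
f:=1-\sum_jw_j+\sum_j\frac{w_j}{|B_j|}1_{B_j}.
\]
Then $f\ge1/2$, and $f\le1$ outside the balls $B_j$. The $j$-th bump has $L^q$ norm $O(2^{-j})$, so $f\in L^q$.

Suppose that $g_\#\lambda_k=f\lambda_d$ and $\Lip(g)\le K$. Define
\[
\psi_j(z):=\min\big\{1,\max\{0,\,2-|g(z)-x_j|/r_j\}\big\}.
\]
This function equals $1$ on a set of measure at least $w_j$. For large $j$, it vanishes on at least half of $I^k$. Its gradient is bounded by $K/r_j$, and is zero almost everywhere outside $\{0<\psi_j<1\}$. This last set has measure $O(r_j^d)$, because $f\le1$ on the annulus around $B_j$. The Sobolev--Poincar\'e inequality on $I^k$ gives
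\[
2^{-(j+1)\alpha}r_j^{d\alpha\beta}=w_j^\alpha\le\|\psi_j\|_{L^{k/(k-1)}}\lesssim\|\nabla\psi_j\|_{L^1}\lesssim Kr_j^{d-1},
\]
with constants depending only on $k$ and $d$. Since $d\alpha\beta<d-1$ and $r_j\le2^{-j^2}$, this fails for large $j$.
\end{proof}

Combining Theorems \ref{main}, \ref{Lq}, \ref{lower equal} and \ref{lower Lq}, we obtain the following.

\begin{corollary}
Let $d\ge2$. Let $k^*(d,q)$ be the least $k$ such that every distribution on $I^d$ whose density lies in $L^q$ and is bounded away from zero is a Lipschitz image of $\lambda_k$. Then $k^*(d,\infty)=d+1$, and $k^*(d,q)=\infty$ for $1\le q\le d$. For $d<q<\infty$,
\[
\Big\lceil\frac{d(q-1)}{q-d}\Big\rceil\le k^*(d,q)\le\Big\lfloor\frac{d(q-1)}{q-d}\Big\rfloor+1 .
\]
The two bounds coincide unless $d(q-1)/(q-d)$ is an integer.
\end{corollary}

\chapter{Conclusions and Future Work}\label{ch: conclusion}

Upper and lower bounds on a density suffice for an exact Lipschitz generator, once the source has one more dimension than the target. For uniform sources and $d\ge2$, this extra dimension is necessary. Our results do not answer the following questions.

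\begin{itemize}[parsep=0pt]
\item \textbf{(Dimension dependence)} The constant in Theorem \ref{main} is polynomial in $d$, and we have not estimated the one in Theorem \ref{gauss}. Can the latter be independent of $d$ if arbitrarily many latent variables are allowed?
\item \textbf{(Critical exponent)} Equality in (\ref{threshold}) is decided only for $q=\infty$, by Theorem \ref{lower equal}. For finite $q$, neither our construction nor our obstruction applies.
\item \textbf{(Gaussian sources)} The lower bounds of Chapter \ref{ch: lower} are proved for uniform sources. We do not know whether the extra variable in Theorem \ref{gauss} is necessary.
\end{itemize}

\end{document}
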